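# A Square-Root Barrier for Topological Generalization Bounds and the Extremal Size of Positive Magnitude

Claude

*Autonomous unpublished manuscript*

## Abstract

Andreeva et al. (2024) bound the generalization error of a discrete training trajectory by its lifetime sums and by its positive magnitude. We determine how accurate such bounds can be for the loss-induced pseudometric. We first construct two trajectories with identical lifetime sums, and identical magnitude and positive magnitude at every scale, whose Rademacher complexities are $O(\delta)$ and $\Omega(\sqrt\delta)$. Every bound built from these quantities therefore loses a square root in the worst case. We then prove lower bounds on the generalization error that match this barrier up to logarithms. They use positive magnitude for the 0-1 loss, and ordinary magnitude for all bounded losses. For real-valued losses, the positive magnitude bound has no converse: it can be vacuous at every scale for a linear loss in dimension three. Finally, we find the extremal size of positive magnitude for the 0-1 loss. With $n$ samples, $n$ iterates and the standard scale $\sqrt n$, it is $n^{(1/4+o(1))\log_2 n}$, and this is reached by trajectories whose magnitude tends to $1$.

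## 1 Introduction

A learning algorithm receives a sample $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$ and visits a finite set of parameters $\mathcal W$, called its trajectory. For a loss $\ell$, the generalization error of a parameter $w$ is

$$G_S(w):=\mathbb E_{z\sim\mu_z}[\ell(w,z)]-\frac1n\sum_{i=1}^n\ell(w,z_i).$$

Several works control this error by a fractal dimension of the trajectory [2, 4, 15]. Since finite sets have dimension zero, Andreeva, Dupuis, Sarkar, Birdal and Şimşekli [1] turned to the $\alpha$-weighted lifetime sums $\boldsymbol E_\alpha$ and to a new invariant, the positive magnitude $\mathbf{PMag}$. Informally, their second bound says that at every scale $s>0$,

$$\sup_{w\in\mathcal W}G_S(w)\lesssim\frac{\log\mathbf{PMag}(s\mathcal W)}{s}+\frac sn+\sqrt{\frac{\mathrm{IT}+\log(1/\zeta)}{n}}\tag{1}$$

with probability $1-\zeta$, where $\mathrm{IT}$ is a mutual information term. Tuci et al. [19] later replaced that term by a stability assumption and kept the same complexities.

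These results are upper bounds, whereas in experiments the complexities serve as indicators of the error. That use calls for a converse. Dupuis et al. [4] obtained a lower bound from covering numbers, and Tan et al. [18] documented empirical failures of fractal dimensions. Neither result applies to magnitude, which is computed from signed weights and can far exceed the covering number at the corresponding scale. The closest geometric result is due to Meckes [12], who bounded Euclidean magnitude by Gaussian width. Positive magnitude is harder to control, because it discards the cancellations between weights. We know of no earlier converse for it.

**Contributions.** We work with the loss-induced pseudometric $\rho_S$ used in [1, 4], and write $\mathrm{Rad}$ for the Rademacher complexity.

- **A barrier.** Lifetime sums, magnitude and positive magnitude together cannot distinguish $\mathrm{Rad}=O(\delta)$ from $\mathrm{Rad}=\Omega(\sqrt\delta)$. The same holds for the generalization error, up to a logarithm (Theorem 3.1).
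- **A converse for the 0-1 loss.** At the best scale, the first two terms of (1) are $O(\sqrt{\mathrm{Rad}\log(1/\mathrm{Rad})})$. This order is sharp, including the logarithm (Theorem 3.2).
- **The extremal size of positive magnitude.** For the 0-1 loss and $N$ iterates, it is roughly $(n/s)^{\frac12\log_2N}$, with sharp constant $\frac12$ (Theorem 3.3).
- **Real-valued losses.** Here (1) has no converse (Theorem 3.4), but a multiscale index built from ordinary magnitude attains the barrier (Theorem 3.5).

Complete proofs are in the appendix.

## 2 Technical Background

Let $(X,\rho)$ be a finite pseudometric space. As in [1], points at distance zero are identified. All our spaces embed isometrically in $\ell_1$.

**$\alpha$-weighted lifetime sums.** For a minimum spanning tree $\mathcal T$ of $X$, set $\boldsymbol E_\alpha(X):=\sum_{e\in\mathcal T}|e|^\alpha$. These sums are determined by the numbers of connected components of the graphs $\{\rho\le t\}$, $t\ge0$.

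**Magnitude and positive magnitude.** The matrix $Z_s=(e^{-s\rho(x,y)})_{x,y\in X}$ is positive definite [8, 11]. The weighting is $\beta:=Z_s^{-1}\mathbf 1$, and

$$\mathbf{Mag}(sX):=\sum_x\beta(x),\qquad\mathbf{PMag}(sX):=\sum_x\beta(x)_+=\tfrac12\big(\mathbf{Mag}(sX)+\|\beta\|_1\big).$$

The weighting is the unique minimizer of $v^\top Z_sv-2\,\mathbf 1^\top v$, and

$$\mathbf{Mag}(sX)=\beta^\top Z_s\beta=\max_{v\neq0}\frac{(\mathbf 1^\top v)^2}{v^\top Z_sv}.\tag{2}$$

Hence magnitude is monotone under inclusion. It extends to compact sets as a supremum over finite subsets. Since magnitude is positive, $\mathbf{PMag}\ge\|\beta\|_\infty$. The weighting of an $\ell_1$-product is the tensor product of the weightings of its factors.

**Total mutual information.** The quantity $\mathrm I_\infty=\mathrm I_\infty(S,\mathcal W)$ is the least $I$ such that $\mathbb P_{S,\mathcal W}\le e^I\,\mathbb P_S\otimes\mathbb P_{\mathcal W}$. It vanishes for data-independent trajectories.

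## 3 Main Theoretical Results

### 3.1 Mathematical setup

**Trajectories and losses.** A trajectory is a nonempty finite random set $\mathcal W$, which may depend on $S$. Losses take values in $[0,1]$, and a 0-1 loss takes values in $\{0,1\}$. Put $\boldsymbol L_S(w):=(\ell(w,z_i))_{i\le n}$ and

$$\rho_S(w,w'):=\frac1n\|\boldsymbol L_S(w)-\boldsymbol L_S(w')\|_1,\qquad\mathrm{Rad}:=\frac1n\mathbb E_\epsilon\sup_{w\in\mathcal W}\langle\epsilon,\boldsymbol L_S(w)\rangle\le\frac12,$$

where $\epsilon$ is uniform on $\{\pm1\}^n$. We write $\boldsymbol E_\alpha$, $\mathbf{Mag}(s)$ and $\mathbf{PMag}(s)$ for the complexities of $(\mathcal W,\rho_S)$. The letters $c,C$ denote positive absolute constants.

**The bound under study.** The key estimate of [1, Appendix B.7] holds for every dataset and gives

$$2\,\mathrm{Rad}\le\mathbf P:=\inf_{s>0}\Big\{\frac2s\log\mathbf{PMag}(s)+\frac sn\Big\}.\tag{3}$$

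Rademacher complexity controls the error from both sides. By standard arguments in the random-set framework of [5], recalled in Appendix A, with probability at least $1-\zeta$,

$$\frac12\mathrm{Rad}-\Delta\le\sup_{\mathcal W}|G_S|\le2\,\mathrm{Rad}+\Delta,\qquad\Delta:=3\sqrt{\frac{\mathrm I_\infty+\log(3/\zeta)}{2n}}.\tag{4}$$

### 3.2 A barrier for lifetime sums and magnitudes

**Theorem 3.1.** *Let $k,l\ge2$ be integers, and let the data space $\mathcal Z$ have $m=2kl$ elements. There are a 0-1 loss and two data-independent trajectories $\mathcal W,\mathcal W'$, each with $(2l+1)^k$ iterates, with the following properties.*

1. *On every dataset containing all elements of $\mathcal Z$, they have the same $\boldsymbol E_\alpha$, $\mathbf{Mag}(s)$ and $\mathbf{PMag}(s)$, for all $\alpha\ge0$ and $s>0$.*
2. *If each element occurs exactly once, then $\mathrm{Rad}(\mathcal W)\le2k/n$ and $\mathrm{Rad}(\mathcal W')\ge\frac14\sqrt{k/n}$.*
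3. *Let $\mu_z$ be uniform and $\frac n{4\log n}\le m\le\frac n{2\log n}$. With probability at least $1-2/n-e^{-k/128}$, all elements occur and*

$$\sup_{\mathcal W}|G_S|\le\frac{48k\log n}n,\qquad\sup_{\mathcal W'}G_S\ge\frac1{16}\sqrt{\frac kn}.$$

Consider any bound that holds with probability $1-\zeta$ and depends only on $n$, $\zeta$, $\mathrm I_\infty$, the number of iterates and the three families of complexities. It takes the same value on both trajectories. With probability at least $1-\zeta-2/n-e^{-k/128}$, it is therefore at least $\frac1{16}\sqrt{k/n}$ on $\mathcal W$, while the true error is $O(k\log n/n)$. Combining scales or exponents cannot avoid this loss.

### 3.3 Positive magnitude for the 0-1 loss

For the 0-1 loss, the bound of [1] comes within a factor $\sqrt{\log(1/\mathrm{Rad})}$ of the barrier.

**Theorem 3.2.** *For every 0-1 loss, dataset and trajectory,*

$$\mathbf P\le C\sqrt{\mathrm{Rad}\,\log(1/\mathrm{Rad})}.$$

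*Consequently, with probability at least $1-\zeta$,*

$$\frac{c\,\mathbf P^2}{\log(e+1/\mathbf P)}-\Delta\le\sup_{\mathcal W}|G_S|\le\mathbf P+\Delta.$$

*The first inequality is sharp. With $\delta=k/n$, the trajectory $\mathcal W$ of Theorem 3.1(2) has $\mathrm{Rad}\le2\delta$ and $\mathbf P\ge\frac14\sqrt{\delta\log(1/\delta)}$.*

Here and below, expressions are extended to $0$ by continuity. If positive magnitude were polynomial in the number of iterates, the theorem would follow from the Sauer–Shelah lemma. The next result shows that it is not, and identifies the true growth.

**Theorem 3.3.** *Let $S$ consist of $n$ distinct points, let $N\ge2$ and $0<s\le n/2$, and put $\Lambda:=\log_2(n/s)$. For every 0-1 loss and every trajectory with at most $N$ iterates,*

$$\log_2\mathbf{PMag}(s)\le\frac{\Lambda+3}2\log_2N.$$

*Conversely, suppose that $\Lambda\ge15$ and $\Lambda\log_2N\le\min(n,N/6)$. There are a 0-1 loss and a trajectory with at most $N$ iterates such that, for all $0<s'\le s$,*

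$$\log_2\mathbf{PMag}(s')\ge\frac{\Lambda-13}2\log_2\frac N{6\Lambda\log_2N}-6,\qquad\log\mathbf{Mag}(s')\le\frac{s'\Lambda\log_2N}{2n}.$$

*Proof (sketch of the lower bound).* The weighting solves a weighted least-squares problem with one equation per set of coordinates. We arrange a chain of equations that makes consecutive weights double in absolute value. Higher-order equations would stop this growth after about $\Lambda/2$ steps. However, adding suitable points cancels any chosen down-closed family of equations. This lets us weaken the rest of the chain by a factor of order $s/n$, so that the doubling continues. Each further $\Lambda/2$ steps cost only a factor of about two in the number of points. ∎

For $N=n$ and $s=\sqrt n$, the maximum of $\mathbf{PMag}(s)$ is thus $n^{(1/4+o(1))\log_2n}$, and the example has $\mathbf{Mag}(s)\to1$. The near-monotone relation between the two quantities observed in [1] therefore does not extend to all trajectories.

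Applying the theorem with $N=n$ and $s=\sqrt n\log n$ gives $\mathbf P\ge c\log n/\sqrt n$. So even at its best scale, the bound can be asymptotically worse than the estimate $O(\sqrt{\log n/n})$ obtained by counting iterates.

### 3.4 Real-valued losses

Theorem 3.2 fails for real-valued losses.

**Theorem 3.4.** *Let $\mathcal Z=\{1,2,3\}$ and $\ell(w,z)=w_z$ for $w\in[0,1]^3$. For all $n\ge3$ and $\varepsilon\in(0,1)$, there is a data-independent trajectory with $3n+4$ iterates such that, on every dataset containing all three values,*

$$\sup_{\mathcal W}|G_S|\le\varepsilon,\qquad\mathrm{Rad}\le\varepsilon,\qquad\mathbf P\ge2,\qquad\lim_{s\to0}\mathbf{PMag}(s)=2^n+\tfrac12.$$

The discussion of small scales in [1, Section 3.3] states that $\mathbf{PMag}(s)\to1$ as $s\to0$, although the theorems there do not use this. The limit is in fact the positive mass of the microscopic weighting of Roff and Willerton [14], when that weighting exists. Theorem 3.4 shows that this mass can be exponential in the number of iterates.

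Ordinary magnitude does admit a converse. Define

$$\Gamma:=\max_{s\in\{1,2,4,\dots\}}\frac{\log\mathbf{Mag}(s)}{\sqrt{ns}}.$$

**Theorem 3.5.** *For every loss with values in $[0,1]$, every dataset and trajectory, and every $s>0$,*

$$\mathbf{Mag}(s)\le\sum_{j=0}^n\binom nj\frac{(s\,\mathrm{Rad})^j}{j!}\le e^{2\sqrt{ns\,\mathrm{Rad}}}.\tag{5}$$

*Moreover, $\frac14\Gamma^2\le\mathrm{Rad}\le47\,\Gamma\log(e+1/\Gamma)$. Consequently, with probability at least $1-\zeta$,*

$$\frac{\Gamma^2}8-\Delta\le\sup_{\mathcal W}|G_S|\le94\,\Gamma\log(e+1/\Gamma)+\Delta.$$

By Theorem 3.1, neither exponent of $\Gamma$ can be improved. The first inequality in (5) is an exact isoperimetric statement: among compact subsets of $\ell_1^n$ with a given Rademacher width, the $\ell_1$ ball has the largest magnitude. It is the counterpart of the Euclidean estimate in [12, Section 4], whose strategy we follow.

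## 4 Computational Considerations

The index $\Gamma$ uses the same distance matrix as $\mathbf{PMag}$ and requires one linear solve per dyadic scale. It has no scale parameter to tune. For $N$ iterates we have $\mathbf{Mag}(s)\le N$ (Lemma B.1). The search over scales can therefore stop once $\log N/\sqrt{ns}$ falls below the current maximum.

## 5 Conclusion

For the pseudometric $\rho_S$, the complexities studied in [1] determine the Rademacher complexity up to a square root, and no better, apart from logarithms. The positive magnitude bound achieves this accuracy for the 0-1 loss, although positive magnitude can be superpolynomial in the number of iterates. For real-valued losses that bound can fail completely, while ordinary magnitude still achieves the optimal exponent.

**Limitations & future work.** Our examples are worst-case finite sets. We do not claim that standard optimizers produce them, and they do not contradict the correlations measured in [1]. Logarithmic gaps remain between Theorem 3.1 and the two converses. Our general lower bounds on the error are informative only when they exceed $\Delta$, which requires a complex trajectory and a small information term. It would be useful to find conditions on the dynamics under which the square-root loss disappears.

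# Appendix

Appendix A collects the known results that we use. Appendix B proves the five theorems in order.

## A Additional technical background

For compact $A\subset\mathbb R^n$, write $b(A):=\mathbb E_\epsilon\sup_{x\in A}\langle\epsilon,x\rangle$ for its Rademacher width.

**Fact A.1** (Sudakov minoration for signs [17, Section 6.4]). There is an absolute constant $K_0\ge2$ such that, if the points of a finite set $Y\subset[-1,1]^n$ are at pairwise Euclidean distance at least $a$, then

$$K_0\,b(Y)\ge\min\big(a\sqrt{\log|Y|},\,a^2\big).$$

**Fact A.2** ([9, Theorem 4.6]). For compact convex $A\subset\ell_1^n$,

$$\mathbf{Mag}(A)\le\sum_{I\subseteq[n]}2^{-|I|}\,\mathrm{vol}_{|I|}(\Pi_IA),$$

where $\Pi_I$ is the coordinate projection and the term $I=\emptyset$ equals $1$. Equality holds if $A$ has nonempty interior.

**Fact A.3** (Dudley's bound [16]). Let $\mathcal N(r)$ be the covering number of $X\subset[0,1]^n$ for the norm $\|\cdot\|_2/\sqrt n$. For $0<a\le1$,

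$$\frac{b(X)}n\le4a+12\int_a^1\sqrt{\frac{\log\mathcal N(r)}n}\,dr.$$

**Proof of (4).** First let $\mathcal W$ be deterministic. By symmetrization, the two variables $\sup(\pm G_S)-2\,\mathrm{Rad}$ have nonpositive mean. They have bounded differences $3/n$.

Centering the losses and desymmetrizing gives $\mathbb E\,\mathrm{Rad}\le2\,\mathbb E\sup|G_S|+\frac1{2\sqrt n}$. Thus $\frac12\mathrm{Rad}-\sup|G_S|$ has mean at most $\frac1{4\sqrt n}\le\Delta/2$. It has bounded differences $3/(2n)$.

By McDiarmid's inequality, each of these three variables exceeds $\Delta$ with probability at most $\frac\zeta3e^{-\mathrm I_\infty}$. Integrating over $\mathbb P_{\mathcal W}$ and applying the definition of $\mathrm I_\infty$ proves (4). ∎

## B Omitted proofs of the theoretical results

Any finite family of functions on $\mathcal Z$ can be written as $\{\ell(w,\cdot):w\in\mathcal W\}$. We therefore specify examples through their loss functions, and identify binary vectors with sets.

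### B.1 Proof of Theorem 3.1

We start from the known fact that the magnitude of a tree does not depend on its shape [7, 8].

**Construction.** Split $\mathcal Z$ into $k$ blocks, each of the form $\{e_1,f_1,\dots,e_l,f_l\}$. Use these labels as the edges of two rooted trees. In both, $e_1,\dots,e_l$ are the edges at the root. In $\mathcal T$, the edge $f_i$ continues $e_i$. In $\mathcal T'$, the path $f_1,\dots,f_l$ continues $e_1$.

Identify a vertex with the set of edges between it and the root. A member of $\mathcal W$ selects one vertex of $\mathcal T$ in each block, and has loss $1$ exactly on the union of the selected sets. Define $\mathcal W'$ in the same way from $\mathcal T'$. Under $\rho_S$, both trajectories are $\ell_1$-products of $k$ trees, in which the length of an edge $e$ is its empirical frequency $\nu(e)$.

**Part 1.** Put $q_e=e^{-s\nu(e)}<1$. The weighting of a tree is

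$$\beta(v)=1-\sum_{e\ni v}\frac{q_e}{1+q_e}.$$

To check this, fix a vertex $u$ and let $v_e$ be the endpoint of $e$ farther from $u$. Then $\sum_vZ_s(u,v)\beta(v)=\sum_vZ_s(u,v)-\sum_eZ_s(u,v_e)=1$.

Both trees therefore have magnitude $1+\sum_e\tanh(s\nu(e)/2)$. Their roots have equal weights. All other vertices have degree at most two, and hence positive weight. So $\|\beta\|_1$ is also the same for both trees. Magnitude and $\|\beta\|_1$ are multiplicative under products, which proves the claims for $\mathbf{Mag}$ and $\mathbf{PMag}$.

Two points at distance at most $t$ differ only in edges with $\nu(e)\le t$. Conversely, two points that differ only in such edges can be joined by steps along single such edges. In both products, the graph $\{\rho_S\le t\}$ therefore has

$$\prod_{\text{blocks}}\big(1+\#\{e\text{ in the block}:\nu(e)>t\}\big)$$

components. The lifetime sums coincide.

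**Part 2.** Here $n=2kl$. Members of $\mathcal W$ have at most $2k$ nonzero losses, so $\mathrm{Rad}(\mathcal W)\le2k/n$.

Let $J_i$ be the long branch of $\mathcal T'$ in block $i$, which has $l+1$ edges. Every union of the sets $J_i$ belongs to $\mathcal W'$. Khintchine's inequality, with constant $1/\sqrt2$, gives

$$\mathrm{Rad}(\mathcal W')\ge\frac kn\,\mathbb E(\epsilon_1+\dots+\epsilon_{l+1})_+\ge\frac kn\sqrt{\frac l8}=\frac14\sqrt{\frac kn}.$$

**Part 3.** Some element is missing with probability at most $me^{-n/m}\le1/n$. Each count has mean at most $4\log n$. By the Chernoff and union bounds, all counts are at most $24\log n$ with probability at least $1-1/n$. In that case both risks of every member of $\mathcal W$ lie in $[0,48k\log n/n]$.

For the other trajectory,

$$\sup_{\mathcal W'}G_S\ge F:=\frac1n\sum_{i=1}^k(Y_i)_+,\qquad Y_i:=n\big(\mu_z(J_i)-\nu(J_i)\big).$$

Since $\frac1{2k}\le\mu_z(J_i)\le\frac12$, the variance $\sigma^2$ of $Y_i$ is at least $n/(4k)\ge1$. Also $\mathbb EY_i^4\le3\sigma^4+\sigma^2\le4\sigma^4$, so Hölder's inequality gives $\mathbb E|Y_i|\ge\sigma/2$. Thus $\mathbb EF\ge\frac18\sqrt{k/n}$. The variable $F$ has bounded differences $1/n$, so $F\ge\frac1{16}\sqrt{k/n}$ with probability at least $1-e^{-k/128}$. ∎

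### B.2 Spectral estimates

**Lemma B.1.** *Let $X\subset\ell_1^n$ have $N$ points, and let $\lambda$ be the least eigenvalue of $Z_s$. Then $\mathbf{Mag}(sX)\le N$ and $\mathbf{PMag}(sX)\le N\lambda^{-1/2}$.*

*Proof.* Cut each coordinate axis at the points of an independent Poisson process of rate $s$. This partitions $X$ into at most $N$ cells, and $x,y$ share a cell with probability $Z_s(x,y)$. Hence

$$v^\top Z_sv=\mathbb E\sum_{\text{cells }B}\Big(\sum_{x\in B}v(x)\Big)^2\ge\frac{(\mathbf 1^\top v)^2}N.$$

By (2), $\lambda\|\beta\|_2^2\le\mathbf{Mag}(sX)\le N$. Finally, $\mathbf{PMag}(sX)\le\sqrt N\|\beta\|_2$. ∎

For a 0-1 loss, put $q=e^{-s/n}$ and $p=1-q$, so that $Z_s(x,y)=q^{\|x-y\|_1}$. For $v:\{0,1\}^j\to\mathbb R$, define

$$Q_j(v):=\sum_{x,y}v(x)v(y)\,q^{\|x-y\|_1}.$$

Lower bounds for noise operators on sparse functions, of the type in part (a) below, are familiar from population recovery [3, 10]. We prove the versions we need. Part (b) uses the geometry of the support and is the key to Theorem 3.2.

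**Lemma B.2.**

*(a) If $p\le\frac12$ and $v$ has at most $N$ nonzero values, then $Q_j(v)\ge N^{-a}\|v\|_2^2$, where $a=\log_2(1/p)$.*

*(b) Let $\eta\in(0,1)$, and define $a$ by $(8/5)^a=1+\frac1{p\eta}$. Suppose that the support of $v$ is covered by Hamming balls of integer radii $r_i\ge0$, with total cost $\sum_i4^{r_i}\le\Phi$. Then $Q_j(v)\ge(1-\eta)^j\Phi^{-a}\|v\|_2^2$.*

*Proof.* We use induction on $j$. The cases $j=0$ and $v=0$ are immediate. Split $v$ into $v_0,v_1$ according to the last coordinate. Then

$$Q_j(v)=q\,Q_{j-1}(v_0+v_1)+p\,Q_{j-1}(v_0)+p\,Q_{j-1}(v_1).$$

Suppose that $Q_{j-1}(v_0+v_1)\ge\lambda\|v_0+v_1\|_2^2$ and $Q_{j-1}(v_i)\ge\lambda g_i\|v_i\|_2^2$, with $\lambda>0$ and $g_0,g_1\ge1$. For any $\eta\ge0$,

$$\frac{Q_j(v)}\lambda-(1-\eta)\|v\|_2^2\ge\sum_{i=0}^1\big(p(g_i-1)+\eta\big)\|v_i\|_2^2+2q\langle v_0,v_1\rangle.$$

The right side is nonnegative provided that

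$$\big(p(g_0-1)+\eta\big)\big(p(g_1-1)+\eta\big)\ge q^2.\tag{6}$$

(a) If $v_0$ or $v_1$ vanishes, the induction hypothesis applies directly. Otherwise let $N_0,N_1$ be their support sizes. We may assume $N=N_0+N_1$. With $x=N_1/N_0$, the induction hypothesis gives $\lambda=N^{-a}$, $g_0=(1+x)^a$ and $g_1=(1+1/x)^a$. Since $a\ge1$ and $(1+xu)(1+u/x)\ge(1+u)^2$, Cauchy–Schwarz yields

$$(g_0-1)(g_1-1)=a^2\int_0^1(1+xu)^{a-1}du\int_0^1(1+u/x)^{a-1}du\ge(2^a-1)^2=\frac{q^2}{p^2}.$$

This is (6) with $\eta=0$.

(b) We may assume that the total cost equals $\Phi$. Let $t$ be the fraction of it contributed by centers with last coordinate $0$. The projected balls cover the support of $v_0+v_1$.

Restricting a ball to the half-cube that does not contain its center lowers its radius by one, or removes the ball. So the support of $v_i$ has a cover of cost at most $t_i\Phi$, where

$$t_0=t+\frac{1-t}4,\qquad t_1=1-t+\frac t4.$$

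The induction hypothesis gives $\lambda=(1-\eta)^{j-1}\Phi^{-a}$ and $g_i=t_i^{-a}\ge1$. As $t_0+t_1=\frac54$, some $t_i$ is at most $\frac58$. The corresponding factor in (6) is at least $1/\eta$, and the other is at least $\eta$. ∎

### B.3 Proof of Theorem 3.2

Let $X=\boldsymbol L_S(\mathcal W)$, $R=\mathrm{Rad}$ and $b=nR$. If $|X|=1$, then $\mathbf P=R=0$. Otherwise $b\ge\frac12$.

**Covering.** Put $r=\lceil K_0b\rceil\le2K_0b$. Let $Y\subseteq X$ be maximal with pairwise Hamming distances at least $r+1$. Fact A.1 gives

$$K_0b\ge\min\big(\sqrt{(r+1)\log|Y|},\,r+1\big).$$

Since $r+1>K_0b$, it follows that $\log|Y|\le r$. Thus $X$ is covered by at most $e^r$ balls of radius $r$. Each contains at most $R^{-r}(1+R)^n$ points, so

$$\log|X|\le r+r\log(1/R)+b.$$

**Positive magnitude.** Apply Lemma B.2(b) with $\eta=R$ and $\Phi=(4e)^r$. Since $pR\le\frac12$, we have $a\le5\log\frac1{pR}$. Also $(1-R)^n\ge e^{-2b}$. The least eigenvalue of $Z_s$ therefore satisfies $\log(1/\lambda)\le2b+ar\log(4e)$. By Lemma B.1,

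$$\log\mathbf{PMag}(s)\le CnR\log\frac1{pR}.$$

Choose $s=n\sqrt{R\log(1/R)}\le n$. Then $p\ge s/(2n)\ge R^2$, and substituting in the definition of $\mathbf P$ gives $\mathbf P\le C\sqrt{R\log(1/R)}$.

In particular $\mathbf P\le CR^{1/4}$, so $\log(1/R)\le4\log(C/\mathbf P)$. Hence $R\ge c\,\mathbf P^2/\log(e+1/\mathbf P)$. The probability statement follows from (3) and (4).

**Sharpness.** In Theorem 3.1(2) we have $\delta=k/n\le\frac14$. For $s\le n$,

$$\mathbf{PMag}(s)\ge\mathbf{Mag}(s)=\Big(1+\frac nk\tanh\frac s{2n}\Big)^k\ge\Big(1+\frac s{4k}\Big)^k.$$

Let $s_0=n\sqrt{\delta\log(1/\delta)}$. Since $s^{-1}\log(1+\frac s{4k})$ is decreasing,

$$\mathbf P\ge\min\Big\{\frac{s_0}n,\ \frac{2k}{s_0}\log\Big(1+\frac{s_0}{4k}\Big)\Big\}.$$

Finally, $\log(1+\frac{s_0}{4k})\ge\frac14\log(1+\frac{s_0}k)\ge\frac18\log(1/\delta)$, which proves the claim. ∎

### B.4 Proof of Theorem 3.3

For $s\le n/2$ we have $2^{-\Lambda-1}\le p\le\frac12$. The upper bound follows from Lemmas B.1 and B.2(a).

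For the lower bound, we use a recurrence with exponential growth, a classical source of ill-conditioned 0-1 systems (see, e.g., [6]). The difficulty is to sustain this growth at a fixed positive scale.

**Proposition B.3.** *Let $h\ge3$ and $k\ge0$ be integers, and put $M=(k+1)h$. There is a set $X\subseteq\{0,1\}^{k+2M}$ with $|X|\le9M2^k$ and the following property. Whenever $\tau:=q^{-2}-1$ satisfies $0<\tau4^h\le\frac1{128}$, the weighting for the kernel $q^{\|x-y\|_1}$ has*

$$\|\beta\|_\infty\ge2^{(h-1)(k+1)-6}.$$

*Proof.* **Step 1: the set.** The coordinates are $[k]$ together with symbols $e_j,f_j$ for $1\le j\le M$. Give the index $j$ the level $r(j)=\lfloor(j-1)/h\rfloor\in\{0,\dots,k\}$. Put

$$A_j=\{e_j,e_{j+1},f_{j+1}\},\qquad B_j=\{f_j,e_{j+1},f_{j+1}\}\qquad(j<M),$$

and $A_M=\{e_M\}$, $B_M=\{f_M\}$. Let $\mathcal F$ be the family of nonempty subsets of these sets. For $F\in\mathcal F$, let $r(F)$ be the level of the least index in $F$. Define the down-closed family

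$$\mathcal K=\{I\cup F:\ I\subseteq[k],\ F\in\mathcal F\cup\{\emptyset\}\}.$$

At most nine members of $\mathcal F$ have a given least index, and only three have least index $M$. Hence $|\mathcal K|\le9M2^k$.

Call $I\cup F$ *active* if $F\ne\emptyset$ and $I\supseteq[r(F)]$, where $[0]=\emptyset$. Within $\mathcal K$, supersets of active sets are active. Let $X$ consist of all inactive members of $\mathcal K$, together with the $2M$ active sets $[k]\cup A_j$ and $[k]\cup B_j$.

**Step 2: least squares.** Put $\gamma=q/(1+q)$, so that $1+\tau\gamma=1/q$. For $v\in\mathbb R^X$, let $\hat v(T)=\sum_{x\supseteq T}q^{|x|}v(x)$. The identities

$$q^{\|x-y\|_1}=q^{|x|+|y|}(1+\tau)^{|x\cap y|},\qquad1=q^{|x|}(1+\tau\gamma)^{|x|}$$

give $v^\top Z_sv=\sum_T\tau^{|T|}\hat v(T)^2$ and $\mathbf 1^\top v=\sum_T(\tau\gamma)^{|T|}\hat v(T)$. Therefore $\beta$ minimizes

$$\sum_{T\in\mathcal K}\tau^{|T|}\big(\hat v(T)-\gamma^{|T|}\big)^2.$$

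The active terms involve only the $2M$ active points of $X$. Whatever the values at those points, all inactive terms can be made zero by solving a triangular system in the remaining values. So the values of $\beta$ at the active points minimize the sum of the active terms alone.

Swapping $e_j$ and $f_j$ is an isometry of $X$. By uniqueness of the weighting, we may restrict to vectors with

$$u_j:=q^{|A_j|}v([k]\cup A_j)=q^{|B_j|}v([k]\cup B_j).$$

For active $T=I\cup F$ we then have $\hat v(T)=q^ku(F)$, where $u(F)=\sum_ju_j(\mathbf 1_{F\subseteq A_j}+\mathbf 1_{F\subseteq B_j})$. Write $r=r(F)$. Summing over $[r]\subseteq I\subseteq[k]$,

$$\sum_I\tau^{|I|}=\tau^rq^{-2(k-r)},\qquad\sum_I(\tau\gamma)^{|I|}=(\tau\gamma)^rq^{-(k-r)}.$$

Up to an additive constant, the contribution of $F$ is thus

$$\tau^{|F|}\vartheta^{r}\big(u(F)-t_F\big)^2,\qquad\vartheta:=\tau q^2\le\tau,\qquad t_F:=\frac{\gamma^{|F|}}{(1+q)^r}\in[0,\tfrac12].$$

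The singletons $\{e_j\}$ and $\{f_j\}$ have $u(F)=u_j+2u_{j-1}$, where $u_0=0$. Every larger $F$ lies in $A_j$ or $B_j$ for exactly one $j<M$. For a given $j$, four pairs and two triples have $u(F)=u_j$ and level $r(j)$. The remaining pair $\{e_{j+1},f_{j+1}\}$ has $u(F)=2u_j$ and level $r(j+1)$.

After dividing by $2\tau$ and dropping constants, the objective becomes

$$\sum_{j=1}^M\Big[\omega_j(u_j+2u_{j-1}-t_j)^2+\pi_j(u_j-t_j')^2\Big].\tag{7}$$

Here $\omega_j=\vartheta^{r(j)}$, $0\le\pi_j\le5\tau\omega_j$ and $\pi_M=0$. Also $t_j,t_j'\in[0,\frac12]$, and $t_j=\gamma$ for $j\le h$.

**Step 3: backward elimination.** Set $V_M=0$ and, for $j<M$,

$$V_j(u)=\pi_j(u-t_j')^2+\min_{u'}\big[\omega_{j+1}(u'+2u-t_{j+1})^2+V_{j+1}(u')\big].$$

By induction, $V_j(u)=\kappa_j(u-m_j)^2+\text{const}$, where $\kappa_M=m_M=0$ and

$$\kappa_j=\pi_j+\frac{4\omega_{j+1}\kappa_{j+1}}{\omega_{j+1}+\kappa_{j+1}}\le\pi_j+4\kappa_{j+1}.$$

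The center $m_j$ is a convex combination of $t_j'$ and $(t_{j+1}-m_{j+1})/2$. Hence $|m_j|\le\frac12$.

Put $\xi_j=\kappa_j/\omega_j$, and let $g\in\{0,\dots,h-1\}$ be the number of indices after $j$ in its level. Grouping indices by level,

$$\xi_j\le5\tau\sum_{i\ge j}4^{i-j}\vartheta^{r(i)-r(j)}\le5\tau\cdot\frac43\,4^g\sum_{d\ge0}(4^h\tau)^d\le7\tau4^g.$$

The sum of the $\xi_j$ over one level is therefore at most $7\tau4^h/3\le\frac1{40}$.

**Step 4: forward growth.** The minimizer of (7) satisfies

$$(1+\xi_j)u_j=t_j-2u_{j-1}+\xi_jm_j.$$

Since $h\ge3$, we have $t_1=t_2=t_3=\gamma\in[0.49,0.5]$. This gives successively $u_1\ge0.46$, $u_2\le-0.39$ and $u_3\ge1.2$. For every $j$,

$$(1+\xi_j)(|u_j|-1)\ge2|u_{j-1}|-\tfrac32-\tfrac32\xi_j\ge2(|u_{j-1}|-1).$$

Iterating from $j=4$ to $M$ yields

$$\|\beta\|_\infty\ge|u_M|\ge0.2\cdot2^{M-3}e^{-(k+1)/40}\ge2^{M-(k+1)-6}.\qquad∎$$

**Choice of parameters.** Take

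$$h=\Big\lfloor\frac{\Lambda-9}2\Big\rfloor\ge3,\qquad k+1=\Big\lfloor\log_2\frac N{3\Lambda\log_2N}\Big\rfloor\ge1.$$

Then $9M2^k\le N$ and $k+2M\le\Lambda\log_2N\le n$. Pad the vectors of $X$ with zeros, and use them as loss vectors.

At a scale $s'\le s$ we have $\tau=e^{2s'/n}-1\le4\cdot2^{-\Lambda}$, so $\tau4^h\le\frac1{128}$. The bound on $\mathbf{PMag}(s')$ follows from Proposition B.3, because

$$h-1\ge\frac{\Lambda-13}2,\qquad k+1\ge\log_2\frac N{6\Lambda\log_2N}.$$

Comparing $X$ with the full cube gives $\mathbf{Mag}(s')\le(1+\tanh\frac{s'}{2n})^{k+2M}$, which proves the last claim. ∎

### B.5 Proof of Theorem 3.4

Let $M=n+1$. Define a set $X\subset\{0,\dots,M\}^3$ of $3M+1$ points, and a signed measure $u$ on it, as follows.

| Point | Range | Value of $u$ |
|---|---|---|
| $O=(0,0,0)$ | | $1/2$ |
| $A_j=(j,0,j)$ and $B_j=(0,j,j)$ | $1\le j<M$ | $2^{M-2-j}$ each |
| $A_M=(M,0,M)$ and $B_M=(0,M,M)$ | | $1/2$ each |
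| $C_j=(j,j,j+1)$ | $0\le j<M$ | $-2^{M-2-j}$ |

Each coordinate marginal of $u$ equals $\frac12(\delta_0+\delta_M)$. Its total mass is $1$, and its positive mass is $2^{M-1}+\frac12$.

A signed measure $v$ on $X$ whose three marginals vanish must be zero. Indeed, the first two marginals give $v(A_M)=v(B_M)=0$, and $v(A_j)=v(B_j)=-v(C_j)$ for $1\le j<M$. The third then gives $v(O)=v(C_{M-1})=0$ and $v(C_{j-1})=2v(C_j)$.

Fix positive empirical frequencies $\nu_1,\nu_2,\nu_3$, and let $D(x,y)=\sum_z\nu_z|x_z-y_z|$. The marginals of $u$ give $Du=\frac M2\mathbf 1$. If $v\ne0$ has total mass zero, the previous paragraph gives

$$-v^\top Dv=2\sum_z\nu_z\sum_{j=1}^Mv(\{x:x_z\ge j\})^2>0.$$

The weighting $\beta_t$ of $(X,tD)$ therefore converges to $u$ as $t\to0$. This is a case of [14, Theorem 4.11], and we include the short argument.

Let $J=\mathbf 1\mathbf 1^\top$. By compactness of the unit sphere, $J-t_0D$ is positive definite for some $t_0>0$. For $t\le t_0$ we have $J-tD\succeq\frac t{t_0}(J-t_0D)$. As $Z_t=J-tD+O(t^2)$, it follows that $\|Z_t^{-1}\|=O(1/t)$. Multiplying

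$$Z_tu=(1-tM/2)\mathbf 1+O(t^2)$$

by $Z_t^{-1}$ shows that $\beta_t\to u$.

For fixed $n$ there are finitely many possible $\nu$. We can thus choose $0<\eta\le\varepsilon/M$ so that $\mathcal W=\eta X$ satisfies $\mathbf{PMag}(s)\ge2^n$ for all such $\nu$ and all $s\le2n$. At these scales,

$$\frac2s\log\mathbf{PMag}(s)+\frac sn\ge2\sqrt{2\log2}>2.$$

At larger scales, $s/n>2$. Hence $\mathbf P\ge2$. All losses on $\mathcal W$ lie in $[0,\varepsilon]$, which bounds both $\mathrm{Rad}$ and $\sup|G_S|$. ∎

**Remark.** The failure persists when the losses on the trajectory span almost all of $[0,1]$. Translate $\mathcal W$ by $(1-\varepsilon)(1,1,1)$ and add the origin. With $q=e^{-s(1-\varepsilon)}$, the new point receives weight $1/(1+q)$, the translate of $O$ loses $q/(1+q)$, and all other weights are unchanged. Positive magnitude does not decrease, and the generalization error is still at most $\varepsilon$.

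### B.6 Proof of Theorem 3.5

**A volume inequality.** For compact convex $A\subset\mathbb R^j$,

$$\mathrm{vol}_j(A)\le\frac{(2b(A))^j}{j!}.\tag{8}$$

This is a known Urysohn-type inequality (cf. [13]). To prove it, let $A^*$ be the Minkowski average of the $2^j$ images of $A$ under sign changes. By Brunn–Minkowski, $\mathrm{vol}_j(A^*)\ge\mathrm{vol}_j(A)$. The support function of $A^*$ equals $b(A)$ at every sign vector. Hence $A^*$ lies in the $\ell_1$ ball of radius $b(A)$, which gives (8).

**Proof of (5).** For compact convex $A\subset\ell_1^n$, Jensen's inequality gives $b(\Pi_IA)\le b(A)$. By Fact A.2 and (8),

$$\mathbf{Mag}(A)\le\sum_j\binom nj\frac{b(A)^j}{j!}\le\sum_j\frac{(n\,b(A))^j}{(j!)^2}\le e^{2\sqrt{n\,b(A)}}.$$

The first inequality is an equality for $\ell_1$ balls. Taking the convex hull preserves $b$ and cannot decrease magnitude, so the bounds hold for all compact sets. Apply them to $A=\frac sn\boldsymbol L_S(\mathcal W)$, for which $b(A)=s\,\mathrm{Rad}$. This proves (5), and hence $\Gamma^2\le4\,\mathrm{Rad}$.

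**The upper bound on $\mathrm{Rad}$.** Let $0<\varepsilon\le1$, and let $Y\subseteq\mathcal W$ be maximal with pairwise $\rho_S$-distances at least $\varepsilon$. Suppose that $y:=|Y|\ge2$. Choose $s\in\{1,2,4,\dots\}$ with $\log y\le s\varepsilon\le2\log y$. As in [12, Corollary 4.3], testing (2) on the indicator of $Y$ gives

$$\mathbf{Mag}(s)\ge\frac{y^2}{2y-1}\ge y^{2/5}.$$

Thus $\frac25\log y\le\Gamma\sqrt{2n\log y/\varepsilon}$, that is,

$$\log y\le\frac{25\,n\Gamma^2}{2\varepsilon}.$$

This also holds when $y=1$.

On $[0,1]^n$ we have $\|x-x'\|_2^2\le\|x-x'\|_1$. Taking $\varepsilon=r^2$, the loss vectors of $Y$ form a cover of radius $r$ in the sense of Fact A.3. If $0<\Gamma\le1$, that fact with $a=\Gamma$ yields

$$\mathrm{Rad}\le4\Gamma+43\,\Gamma\log(1/\Gamma)\le47\,\Gamma\log(e+1/\Gamma).$$

If $\Gamma>1$ the claim is trivial. If $\Gamma=0$, all loss vectors coincide and $\mathrm{Rad}=0$. The probability statement follows from (4). ∎
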